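\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{A Short Proof for Unbalanced 1D Transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
Unbalanced optimal transport on the line (1D UOT), with $n$ sources and $m$ sinks, is known to be solvable in time $\bigO((n+m)\log(n+m))$.
We give a short self-contained proof.
We balance the problem with dummy supply, and show that each unit of it can be placed independently of the others, by an explicit formula.
The formula is monotone, so a bisection evaluates it for all units, using only sorting and running sums.
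\end{abstract}

\section{Introduction}

Optimal transport asks for the cheapest way to carry mass from sources to sinks.
Its one-dimensional case is a building block in image processing and machine learning~\cite{bonneel,bai}, and in circuit placement~\cite{gouvine}.

A balanced problem on the line, where supply and demand have the same total, is solved by sorting the points and matching them in order.
In an unbalanced problem, one must also choose which demand to leave unmet.
The main theorem of Gouvine~\cite{gouvine} is that this can still be done in time $\bigO((n+m)\log(n+m))$.

This paper proves that theorem, for arbitrary real positions, supplies and demands, by writing an optimal choice in closed form.
Its optimality follows from one identity and one inequality.

\section{Prior work}

Karp and Li~\cite{karp} solved unbalanced matching on the line by splitting it into independent levels of the cumulative imbalance.
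Aggarwal et al.~\cite{aggarwal} improved on their work and gave the $\bigO((n+m)\log(n+m))$ bound for transportation.
The proof in~\cite{gouvine} follows successive shortest paths.
It describes the paths, encodes the intermediate solutions, keeps the changes of path cost in a search tree, and bounds the number of these changes.
Fast algorithms also exist for flows on lines and circles~\cite{vaidyanathan}, for unbalanced transport on trees~\cite{sato}, and for all partial matchings between unit masses~\cite{chapel,angrick}.

The simplest earlier route that we know is the ``slope trick'' of programming contests.
For equally spaced points, the solution of the task \emph{Potatoes and Fertilizers} in~\cite{qi} turns the problem into an $L_1$ isotonic regression of prefix sums.
Rote's dynamic program~\cite{rote} solves the weighted regression that arbitrary spacing requires.
This route defines a sequence of value functions and proves them convex.
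It then represents them by a priority queue of weighted breakpoints, amortizes the updates, and recovers a solution in a backward pass.

We keep the reduction (Lemma~\ref{lem:padding}) and replace the whole dynamic program by a formula.
The ideas behind it are known.
Our levels are a continuous version of those of Karp and Li.
Solving an isotonic problem threshold by threshold, with bisection, appears in~\cite{ahuja,hochbaum,stout}, and our recursion is the usual one for the row minima of a monotone matrix~\cite{smawk}.
Our contribution is the short proof obtained by combining them.
No cited result is used in the proof of the main theorem.

\section{Algorithm}

We first reduce the problem to the placement of dummy supply, then give an optimal placement, and finally compute it.
The main result is Theorem~\ref{thm:main}.

\subsection{Problem statement}

Source $i$ has position $u_i$ and supply $s_i\ge 0$, for $1\le i\le n$.
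Sink $j$ has position $v_j$ and demand $d_j\ge 0$, for $1\le j\le m$.
The 1D UOT problem is
\[
\text{minimize } \sum_{i,j}|u_i-v_j|\,x_{ij}
\quad\text{subject to}\quad
\sum_j x_{ij}=s_i,\quad \sum_i x_{ij}\le d_j,\quad x_{ij}\ge 0 .
\]
We assume that the excess demand $\Delta=\sum_j d_j-\sum_i s_i$ is non-negative, since there is no solution otherwise.
Arithmetic operations and comparisons take unit time, and a solution is given as the list of its non-zero flows.

Sort all $N=n+m$ sources and sinks together, breaking ties arbitrarily, and call their positions $z_1\le\dots\le z_N$.
Let $S_k$ and $D_k$ be the total supply and the total demand of the first $k$ points, and let $a_k=D_k-S_k$.
Thus $a_0=0$ and $a_N=\Delta$.
For $1\le k<N$, \emph{gap} $k$ separates the first $k$ points from the others and has length $w_k=z_{k+1}-z_k$.

\subsection{Properties}

\begin{definition}
A \emph{level} is a number $t\in[0,\Delta)$.
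A \emph{padding} is a non-decreasing map $\pi$ from the levels to $\{1,\dots,N\}$.
It defines a balanced problem, by adding at each point $k$ a dummy source whose supply is the length of the interval $\pi^{-1}(k)$.
With $p_k$ the total dummy supply at the first $k$ points, we set
\[
C(\pi)=\sum_{k=1}^{N-1} w_k\,|a_k-p_k| .
\]
\end{definition}

Every way of sharing a supply $\Delta$ among the points comes from a padding: lay the shares end to end along $[0,\Delta)$.

\begin{lemma}\label{lem:padding}
(a) Every solution of 1D UOT costs at least $C(\pi)$ for some padding $\pi$.
(b) From the dummy supplies of any padding $\pi$, a solution of 1D UOT of cost at most $C(\pi)$ can be built in time $\bigO(N)$.
\end{lemma}

\begin{proof}
In a solution of a padded problem, let $L_k$ and $R_k$ be the amounts that cross gap $k$ leftwards and rightwards.
The cost is $\sum_k w_k(L_k+R_k)$, and conservation of mass on the first $k$ points gives $L_k-R_k=a_k-p_k$.
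So the cost is at least $C(\pi)$, with equality if no gap is crossed in both directions.

(a) Fill the unmet demand of each sink from a dummy source at the same point.
This gives a solution of a padded problem at no extra cost.

(b) Solve the padded problem \emph{in order}: repeatedly send as much as possible from the first source with supply left, real or dummy, to the first sink with demand left.
Each step exhausts one of the two, so this takes time $\bigO(N)$.
Both only move to the right, so no gap is crossed in both directions and the cost is $C(\pi)$.
Now erase the flow that leaves the dummy sources.
What remains is a solution of 1D UOT, and it costs no more.
\end{proof}

\subsection{An explicit optimal padding}

It remains to minimize $C$.
Let $g_k$ be the right derivative of $t\mapsto w_k|a_k-t|$, and let $f$ be the suffix sums of these derivatives:
\[
g_k(t)=\begin{cases}-w_k&\text{if } t<a_k,\\ +w_k&\text{if } t\ge a_k,\end{cases}
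\qquad\qquad
f(t,k)=\sum_{l=k}^{N-1}g_l(t).
\]
We think of $f(t,k)$ as the price of placing level $t$ at point $k$, and give each level its cheapest point.

\begin{theorem}\label{thm:formula}
Let $\kappa(t)$ be the smallest $k\in\{1,\dots,N\}$ that minimizes $f(t,k)$.
Then $\kappa$ is a padding, and it minimizes $C$.
\end{theorem}

\begin{proof}
Let $t<t'$ be levels and let $k<\kappa(t)$.
Each $g_l$ is non-decreasing, so
\[
f(t',k)-f(t',\kappa(t))=\sum_{l=k}^{\kappa(t)-1}g_l(t')\;\ge\;\sum_{l=k}^{\kappa(t)-1}g_l(t)=f(t,k)-f(t,\kappa(t))>0 .
\]
No such $k$ can be $\kappa(t')$.
Hence $\kappa(t')\ge\kappa(t)$, and $\kappa$ is a padding.

For any padding $\pi$, the levels with $\pi(t)\le k$ form an interval from $0$ to $p_k$.
With the constant $C_0=\sum_k w_k|a_k|$, we therefore have
\begin{equation}\label{eq:levels}
C(\pi)=C_0+\sum_{k=1}^{N-1}\int_0^{p_k}g_k(t)\,dt=C_0+\int_0^{\Delta}f(t,\pi(t))\,dt .
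\end{equation}
The padding $\kappa$ minimizes the last integrand at every $t$.
\end{proof}

\subsection{Bisection for a faster algorithm}

Let $0=t_0<\dots<t_q=\Delta$ be the distinct values among $a_0,\dots,a_N$ that lie in $[0,\Delta]$, so that $q\le N$.
Every $g_l$, and hence $\kappa$, is constant on each \emph{slice} $[t_{h-1},t_h)$, $1\le h\le q$.
Scanning all points for each slice would take quadratic time.
Algorithm~\ref{alg:main} places the middle slice first, then searches to its left for the lower slices and to its right for the higher ones.

\begin{algorithm}[ht]
\caption{1D UOT by bisection}
\label{alg:main}
\begin{algorithmic}
\State Compute $z$, $w$, $a$ and $t_0,\dots,t_q$, and set all dummy supplies to zero
\State \Call{Place}{$1,q,1,N$}
\State Solve the padded problem in order, and erase the dummy flow
\Statex
\Procedure{Place}{$h_1,h_2,k_1,k_2$}
  \If{$h_1\le h_2$}
    \State $h\gets\lfloor (h_1+h_2)/2\rfloor$
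    \State $k\gets$ the smallest index in $[k_1,k_2]$ that minimizes $\sum_{l=k}^{k_2-1}g_l(t_{h-1})$
    \State Add $t_h-t_{h-1}$ to the dummy supply at point $k$
    \State \Call{Place}{$h_1,h-1,k_1,k$}
    \State \Call{Place}{$h+1,h_2,k,k_2$}
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns an optimal solution of 1D UOT in time $\bigO((n+m)\log(n+m))$.
\end{theorem}

\begin{proof}
Suppose that $\kappa$ lies in $[k_1,k_2]$ on slices $h_1,\dots,h_2$, as it does in the first call.
The sum being minimized is $f(t_{h-1},k)-f(t_{h-1},k_2)$, so the call finds $k=\kappa(t_{h-1})$.
Since $\kappa$ is non-decreasing, the supposition holds for both recursive calls.
Thus \textsc{Place} computes the dummy supplies of $\kappa$, and the output is optimal by Theorem~\ref{thm:formula} and Lemma~\ref{lem:padding}.

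A call finds $k$ with one running sum over the gaps $k_2-1,\dots,k_1$, and its two recursive calls split these gaps between them.
Each gap is therefore scanned at most once at each depth.
There are $2q+1$ calls and the depth is $\bigO(\log N)$, so \textsc{Place} takes time $\bigO(N\log N)$.
The rest of the algorithm consists of two sorts and linear work.
\end{proof}

This completes the proof of the main theorem.

\subsection{Convex costs}

A secondary result of~\cite{gouvine} is a bound of $\bigO(nm\log N)$ for convex distances.
The same argument recovers it, and also gives a near-linear bound.
Unlike the weakly polynomial bound of~\cite{aggarwal} for such costs, it does not depend on the size of the masses.

\begin{theorem}
Let the costs be $\varphi(u_i-v_j)$, where $\varphi$ is convex, $\varphi\ge\varphi(0)=0$, and $\varphi$ is evaluated in unit time.
The problem can be solved in time $\bigO(nm\log N)$, and also in time $\bigO(N\log^2N)$.
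\end{theorem}

\begin{proof}
The in-order solution of a balanced problem is optimal whenever the costs satisfy $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ for all $i<i'$ and $j<j'$~\cite{hoffman}.
For sorted points this holds by convexity.
So Lemma~\ref{lem:padding} remains true, by the same two constructions, if $C(\pi)$ denotes the cost of the in-order solution of the padded problem.

Let $V(y)=z_j$ for $D_{j-1}\le y<D_j$.
Then
\[
C(\pi)=\sum_{k=1}^N\int_{S_{k-1}+p_{k-1}}^{S_k+p_k}\varphi(z_k-V(y))\,dy .
\]
Since $p_0=0$ and $p_N=\Delta$, collecting the terms in each $p_k$ gives \eqref{eq:levels} with another constant $C_0$ and with
\[
g_k(t)=\varphi\bigl(z_k-V(S_k+t)\bigr)-\varphi\bigl(z_{k+1}-V(S_k+t)\bigr).
\]
These functions are non-decreasing, because $V$ is non-decreasing and $\varphi$ is convex.
Theorem~\ref{thm:formula} follows as before.

The $g_k$ are right-continuous and change only at the $\bigO(nm)$ distinct values $D_j-S_k$.
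Run Algorithm~\ref{alg:main} with those in $[0,\Delta]$ as $t_0,\dots,t_q$.
A scan evaluates $V$, by binary search among the sinks, when it starts and whenever it passes a source.
This adds $\bigO(q+n\log N)$ searches of cost $\bigO(\log(m+1))$ each, and the first bound follows.

For the second bound, we do not list the slices.
A call receives an interval $[\alpha,\beta)$ of levels on which $\kappa$ lies in $[k_1,k_2]$.
Its \emph{breakpoints} are the numbers $D_j-S_l\in(\alpha,\beta)$ with $k_1\le l<k_2$, counted with multiplicity.
For each $l$ they form a sorted row, whose ends are found by binary search.
If there is no breakpoint, $\kappa$ is constant on $[\alpha,\beta)$ and one scan finds it.
Otherwise, sort the medians of the non-empty rows and let $t$ be their median weighted by row length.
Find $k=\kappa(t)$ by a scan, then recurse on $[\alpha,t)$ with $[k_1,k]$ and on $[t,\beta)$ with $[k,k_2]$.
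At least a quarter of the breakpoints are $\le t$ and at least a quarter are $\ge t$, so each recursive call keeps at most three quarters of them.
There are at most $N^2$ at first, so the depth is $\bigO(\log N)$.
The calls at one depth have disjoint sets of gaps and take time $\bigO(N\log N)$ in total.
\end{proof}

\section{Implementation}

For the absolute value, Algorithm~\ref{alg:main} needs a few arrays of length $\bigO(N)$.
It only adds, subtracts and compares the data, so integer supplies and demands give an integer solution.
We report no experiments, but Table~\ref{tab:example} shows a small instance worked by hand.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
point $k$ & 1 & 2 & 3 & 4 & 5\\ \hline
position $z_k$ & $0$ & $3$ & $4$ & $6$ & $11$\\
demand ($+$) or supply ($-$) & $+2$ & $-1$ & $+2$ & $-3$ & $+2$\\
$a_k$ & $2$ & $1$ & $3$ & $0$ & $2$\\ \hline
$f(t,k)$ for $0\le t<1$ & $\mathbf{-1}$ & $2$ & $3$ & $5$ & $0$\\
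$f(t,k)$ for $1\le t<2$ & $1$ & $4$ & $3$ & $5$ & $\mathbf{0}$
\end{tabular}
\caption{An instance with $\Delta=2$ and $C_0=13$.
The minima, in bold, put one unit of dummy supply at each end.
The solution sends one unit from position $3$ to $0$, two from $6$ to $4$, and one from $6$ to $11$.
Its cost is $12=13-1+0$, as \eqref{eq:levels} predicts.}
\label{tab:example}
\end{table}

\section{Conclusion}

We gave a short proof that 1D UOT is solvable in time $\bigO((n+m)\log(n+m))$.
Once the excess demand is filled with dummy supply, the cost is an integral over levels.
Each level takes its cheapest point, and these points come in increasing order.
This one monotonicity property shows both that the choices form an optimal padding and that bisection finds them.
Future work could try to remove the extra logarithm for convex costs by an equally simple method.

\end{document}
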